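\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\spn}{span}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}

\title{\bfseries Gap-Free Two-Scale Recovery of Sparse Mellin Spectra from $4r-1$ Geometric Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

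\begin{document}
\maketitle

\begin{abstract}
We consider the identification of a sum of at most $r$ complex powers from samples generated by two scales.  The two-scale uniqueness theorem of Deng and Yang uses $4r-1$ points, but it excludes colliding nodes and needs distinct weights or a matching gap.  We show that $4r-1$ fixed points determine every spectrum when they are placed on $2\lfloor\log_2r\rfloor+2$ geometric grids built from the same two scales.  This holds for all sample indices outside an algebraic hypersurface and, for each such choice, for all but countably many ratios of the logarithmic steps.  For generic indices $4r-2$ points never suffice, and the number of grids is optimal within a factor of two.  A fixed pattern of $6r-2$ points works for every incommensurate pair of scales.
\end{abstract}

\section{Introduction}

A function on $\R_+$ with a finite Mellin spectrum is a sum of power modes,
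\begin{equation}\label{eq:model}
f(x)=\sum_{\ell=1}^{r}a_\ell x^{\alpha_\ell},
\qquad a_\ell,\alpha_\ell\in\C.
\end{equation}
Along a grid $x_0q^n$ it becomes an exponential sum in $n$ with nodes $q^{\alpha_\ell}$ and weights $a_\ell x_0^{\alpha_\ell}$, to which Prony's method applies \cite{Prony}.  A node fixes its exponent only modulo $2\pi\ii/\log q$.  If the imaginary parts are bounded a priori, a coprime or shifted second grid removes this ambiguity \cite{CuytLee2020}.  Without such a bound, Deng and Yang \cite[Theorem~3.5]{DengYang} obtain uniqueness from $2r$ consecutive samples on each of two grids with $\log q_2/\log q_1\notin\Q$.  These are $4r-1$ points when both runs start at $x_0$.  Their theorem places two conditions on the unknown function.  The nodes must be distinct on each grid, and the two node sets must be paired by distinct weights or by a compatibility gap.

For $r\ge2$ no number of samples on the two grids determines all spectra.  It is therefore natural to admit the mixed points $x_0q_1^{m_1}q_2^{m_2}$, on which \eqref{eq:model} is a bivariate exponential sum.  The hyperbolic cross of Sauer \cite{Sauer} and of Diederichs, Kolountzakis and Papageorgiou \cite{DKP} then gives uniqueness from a fixed set of order $r\log r$ points.  To our knowledge this is the smallest previously published fixed two-scale design that is valid for all spectra.  Linear counts are known when the samples may depend on the data \cite{CuytLee2018}.  They are also known when every sample location is an independent generic real number, by Sontag's identification theorem and its extensions \cite{Sontag,Amir,Alberti}.  Those results exclude a null set of designs, and the two-scale designs themselves form a null set.

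We remove both conditions on the spectrum without increasing the number of samples.  Theorem~\ref{thm:main} shows that $4r-1$ mixed points, lying on $2\lfloor\log_2r\rfloor+2$ geometric grids through $x_0$, determine every function \eqref{eq:model}.  The integer indices of the points need only avoid the zeros of one polynomial, and countably many values of $\log q_2/\log q_1$ are excluded.  For generic indices $4r-2$ points fail at every ratio (Corollary~\ref{cor:threshold}), and at least $\lfloor\log_2r\rfloor+2$ grids are always needed (Proposition~\ref{prop:grids}).  With $6r-2$ mixed points no irrational ratio has to be excluded (Theorem~\ref{thm:all-ratios}).

The main proof treats the ratio of the logarithmic steps as a variable.  An ambiguity present at uncountably many ratios deforms with this variable.  Ax's theorem \cite{Ax} controls the exponents that depend on it non-rationally, through a predimension of the kind used by Zilber \cite{Zilber2002,Zilber2015} and by Bays, Kirby and Wilkie \cite{BKW} for raising to powers.  Aliasing produces exponents that are rational functions of the ratio, and these escape that count.  We separate them at their poles by a determinant argument.  The lower bound combines a gluing construction with Gallinaro's existence theorem for exponential-sum equations \cite{Gallinaro}.

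Section~\ref{sec:grids} introduces mixed grids and treats arbitrary incommensurate scales.  Section~\ref{sec:formal} excludes formal families of ambiguities, and Section~\ref{sec:recovery} deduces exact recovery.  Section~\ref{sec:sharp} proves the lower bound on the number of samples.

\section{Mixed geometric grids and spectral aliasing}
\label{sec:grids}

Fix $r\ge1$, $x_0>0$ and $q_1,q_2\in(0,1)$, and put
$$
k=2r,\qquad L=\lfloor\log_2k\rfloor,\qquad \tau=\frac{\log q_2}{\log q_1}.
$$

\begin{definition}
A set $X\subset\R_+$ is \emph{$r$-determining} if any two functions of the form \eqref{eq:model} that agree on $X$ are equal.
\end{definition}

Zero amplitudes are allowed here.  Since distinct powers are linearly independent, the samples on such a set fix the minimal model order, the exponents and the amplitudes.

Substitute $x=x_0q_1^t$.  The set $\{x_0q_1^t:t\in T\}$ fails to be $r$-determining exactly when some sum
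\begin{equation}\label{eq:F}
F(t)=\sum_{\ell=1}^{\nu}e^{\gamma_\ell+\beta_\ell t},
\qquad 1\le\nu\le k,\quad \beta_1,\ldots,\beta_\nu\ \text{pairwise distinct},
\end{equation}
vanishes on $T$.  Indeed, these sums are precisely the nonzero differences of two sums with at most $r$ terms.

\begin{proposition}\label{prop:grids}
If an $r$-determining set is contained in $s$ geometric grids through $x_0$, then $s\ge\lfloor\log_2r\rfloor+2$.
\end{proposition}

\begin{proof}
In the variable $t$ the grids are $h_j\Z$ with $h_j\ne0$.  The product $\prod_{j=1}^s(1-e^{2\pi\ii t/h_j})$ is not identically zero, vanishes on all of them, and has at most $2^s$ terms.  Hence $2^s>2r$.
\end{proof}

This product is the familiar switching configuration of discrete tomography.  For $h_1=1$ and $h_2=\tau\notin\Q$ it shows that
$$
1+e^{2\pi\ii(1+1/\tau)t}
\qquad\text{and}\qquad
e^{2\pi\ii t}+e^{2\pi\ii t/\tau}
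$$
agree on both grids, although each has distinct nodes on each grid.  Thus the pairing hypothesis of \cite{DengYang} can be removed only by changing the sampling set.  Mixed points already give a linear count by a short algebraic argument.  We write $z^{\bm m}=\prod_az_a^{m_a}$.

\begin{theorem}[Recovery at every incommensurate pair]\label{thm:all-ratios}
There is a set $S\subset\N^2$ with $|S|\le6r-2$, depending only on $r$, such that
$\{x_0q_1^{m_1}q_2^{m_2}:\bm m\in S\}$ is $r$-determining whenever $\tau\notin\Q$.
\end{theorem}

\begin{proof}
Consider the sums
$$
G(\bm m)=1+\sum_{\ell=2}^kc_\ell z_\ell^{\bm m},
\qquad c_\ell\in\C,\quad z_\ell\in(\C^*)^2,
$$
and set $z_1=(1,1)$.  Their parameter space has dimension $3k-3$.  Call a parameter nondegenerate if no quotient $z_\ell/z_{\ell'}$, $\ell\ne\ell'$, has finite order.  Given $\bm m_1,\ldots,\bm m_j$, let $U_j$ be the set of nondegenerate parameters whose sum vanishes at these points, and let $Z_j$ be its Zariski closure.

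If $Z_j\ne\emptyset$, choose a point of $U_j$ on each irreducible component.  For $\zeta\in(\C^*)^2$ of infinite order, the vectors $\bm v\in\Z^2$ for which $\zeta^{\bm v}$ is a root of unity form a subgroup of rank at most one.  We can therefore choose $\bm v\in\N^2$ so that no $(z_\ell/z_{\ell'})^{\bm v}$ is a root of unity at any chosen point.  By the Skolem--Mahler--Lech theorem \cite{Lech}, a nonzero exponential sum in one integer variable has finitely many zeros if no ratio of two of its nodes is a root of unity.  Hence, for large $n$, none of the chosen sums vanishes at $\bm m_{j+1}=n\bm v$.  This gives $\dim Z_{j+1}<\dim Z_j$, so $Z_j$ is empty after at most $3k-2=6r-2$ steps.

Suppose that \eqref{eq:F} vanishes at the points $m_1+m_2\tau$ so obtained.  Divide by its first term, and add terms with zero coefficients and new exponents until there are $k$.  Put $z_\ell=(e^{\beta_\ell},e^{\beta_\ell\tau})$.  If $\beta$ and $\beta\tau$ both lie in $2\pi\ii\Q$, then $\beta=0$.  The resulting parameter is therefore nondegenerate, a contradiction.
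\end{proof}

This argument lets the two coordinates of each node vary independently.  Reaching $4r-1$ requires the fact that they come from a single exponent.  We use the following designs.

\begin{definition}[Admissible layout]\label{def:layout}
A \emph{layout} consists of nonzero, pairwise linearly independent vectors $\bm v_1,\ldots,\bm v_s\in\N_0^2$ and a finite set $I$ partitioned into $I^1,\ldots,I^s$.  For indices $\bm u\in\N^I$, its sampling set is
\begin{equation}\label{eq:design}
X(\bm u)=\bigl\{x_0\bigl(q_1^{v_{j1}}q_2^{v_{j2}}\bigr)^{u_i}:\ i\in I^j,\ 1\le j\le s\bigr\}.
\end{equation}
The layout is \emph{admissible} if
\begin{equation}\label{eq:admissible}
|I|=2k-1,\qquad \max_j|I^j|\le1+\frac{k-1}{L}.
\end{equation}
\end{definition}

Distributing $I$ as evenly as possible over $s=2L=2\lfloor\log_2r\rfloor+2$ grids is admissible, because $\lceil(2k-1)/s\rceil-1\le(2k-2)/s$.  The grid ratios may be taken to be $q_1,q_2,q_1q_2,q_1q_2^2,\ldots$.  In the variable $t$, the points of \eqref{eq:design} are
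\begin{equation}\label{eq:ti}
t_i=u_ih_j(\tau),\qquad h_j(\tau)=v_{j1}+v_{j2}\tau,\qquad i\in I^j.
\end{equation}

\section{Formal deformation of the scale ratio}
\label{sec:formal}

Fix an admissible layout.  In this section $\tau$ is a variable, and the $u_i$ are complex numbers that are algebraically independent over $\Q$.  The elements $t_i$ of \eqref{eq:ti} are then algebraically independent over $\Q$ as well.  For a point $\tau_0\in\C$, set
$$
\cO=\C[[\tau-\tau_0]],\qquad K=\operatorname{Frac}\cO,\qquad
E=\C(\tau)\subset K,\qquad E_0=E\cap\cO.
$$
The exponential of an element of $\cO$ is a unit of $\cO$.

Let $1\le\nu\le k$, let $\beta_1,\ldots,\beta_\nu\in\cO$ be pairwise distinct, and let $\gamma_\ell\in\cO$ and $w_{i\ell}\in\C^*$.  Define
\begin{equation}\label{eq:A}
A=\bigl(w_{i\ell}e^{\beta_\ell t_i}\bigr)_{i\in I,\ 1\le\ell\le\nu},
\qquad c=(e^{\gamma_\ell})_{1\le\ell\le\nu}.
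\end{equation}
Our aim is to prove $Ac\ne0$.  The arbitrary constants $w_{i\ell}$ make this a statement about differential equations, which will permit the return to integer indices.

For a set of rows $Y\subset I$ and a set of columns $B$, let $A(Y,B)$ be the corresponding submatrix and put
$$
d(Y,B)=|B|-\rank_KA(Y,B).
$$
We say that $B$ \emph{vanishes on} $Y$ if $(c_\ell)_{\ell\in B}\in\ker A(Y,B)$.  A nonempty set $B$ is \emph{rational} if $\beta_\ell-\beta_{\ell'}\in E$ for all $\ell,\ell'\in B$.  The maximal rational sets partition the columns and are called \emph{blocks}.

\subsection{A transcendence count}

Ax's theorem \cite{Ax} states that if $x_1,\ldots,x_n\in\cO$, $n\ge1$, are $\Q$-linearly independent modulo $\C$, then
\begin{equation}\label{eq:ax}
\td_\C\C(x_1,\ldots,x_n,e^{x_1},\ldots,e^{x_n})\ge n+1,
\end{equation}
where $\td$ denotes transcendence degree.  Let $\cL=E(e^\xi:\xi\in E_0)\subset K$.

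\begin{lemma}\label{lem:ax}
\begin{enumerate}[label=(\roman*)]
\item The exponentials of elements of $E_0$ that are pairwise distinct modulo $\C$ are linearly independent over $\C$.
\item If $x_1,\ldots,x_n\in\cO$ are $\Q$-linearly independent modulo $E$, then $\td_{\cL}\cL(x,e^x)\ge n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\xi_1,\ldots,\xi_m\in E_0$ are $\Q$-linearly independent modulo $\C$, then \eqref{eq:ax} and $\td_\C E=1$ show that their exponentials are algebraically independent over $\C$.  For a suitable such family, finitely many exponentials as in (i) are nonzero constant multiples of distinct Laurent monomials in the $e^{\xi_a}$.  This proves (i).

The transcendence degree in (ii) is already attained over a subfield $E(e^{\xi_1},\ldots,e^{\xi_m})$.  Up to an algebraic extension we may take the $\xi_a$ to be $\Q$-linearly independent modulo $\C$.  This subfield has transcendence degree at most $m+1$ over $\C$.  Applying \eqref{eq:ax} to the $m+n$ elements $\xi,x$ gives (ii).
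\end{proof}

\begin{proposition}[Reduction to rational blocks]\label{prop:count}
Suppose that $Ac=0$, and let $I_0$ be the set of rows on which every block vanishes.  Then
\begin{equation}\label{eq:count}
|I\setminus I_0|\le\sum_{\text{blocks }B}\bigl(d(I_0,B)+1\bigr)-2.
\end{equation}
\end{proposition}

\begin{proof}
Rescaling the rows and the vector $c$, we may assume $\beta_1=\gamma_1=0$.  Label the rows outside $I_0$ by $1,\ldots,N$.  Write $\bar x$ for the class of $x$ in the $E$-vector space $K/E$.  For $0\le i\le N$, with $\ell$ ranging over all columns and $i'$ over $1,\ldots,i$, define
\begin{align*}
\F_i&=\Q(t_1,\ldots,t_i)\subset E,
&V_i&=\spn_{\F_i}\{\bar\gamma_\ell,\bar\beta_\ell\},\\
\cL_i&=\cL\bigl(e^{\gamma_\ell},e^{\beta_\ell t_{i'}}\bigr),
&H_i&=\spn_\Q\{\bar\gamma_\ell,t_{i'}\bar\beta_\ell\}\subset V_i.
\end{align*}
If $x\in\cO$ and $\bar x\in H_i$, then $e^x$ is algebraic over $\cL_i$.  Set
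$$
\delta_i=\bigl(\td_{\cL}\cL_i-\dim_\Q H_i\bigr)+\dim_{\F_i}V_i.
$$
We show that $\delta_0$ is at most the right-hand side of \eqref{eq:count}, that $\delta_N\ge0$, and that $\delta_i\le\delta_{i-1}-1$.

For each block, the rows of $A(I_0,B)$ can be rescaled to have entries in $\cL$.  The vector $c$ lies in the direct sum of the kernels of these matrices, and $c_1=1$.  Hence $\td_{\cL}\cL_0\le\sum_Bd(I_0,B)-1$.  The classes $\bar\beta_\ell$ take one value on each block, and one of these values is zero.  Thus $\dim_\Q V_0-\dim_\Q H_0$ is less than the number of blocks.  This bounds $\delta_0$.

Next choose $x_1,\ldots,x_n\in\cO$ whose classes form a basis of $H_N$.  Since $H_N\subset V_N$ and $\F_N\subset E\subset\cL$, we have $\td_{\cL}\cL(x)\le\dim_{\F_N}V_N$.  Lemma~\ref{lem:ax}(ii) gives $n\le\td_{\cL}\cL_N+\dim_{\F_N}V_N$, that is, $\delta_N\ge0$.

Finally fix $i\ge1$.  The elements $t_i\bar\beta_\ell$ generate a free abelian subgroup of $H_i/H_{i-1}$ of rank $n=\dim_\Q H_i/H_{i-1}$.  Choose integer combinations $x_1,\ldots,x_n$ of the $\beta_\ell t_i$ that map to a basis of this group, and let $\bm m_\ell\in\Z^n$ be the coordinates of $t_i\bar\beta_\ell$.  Then
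$$
w_{i\ell}e^{\gamma_\ell+\beta_\ell t_i}=\kappa_\ell\,(e^{x_1},\ldots,e^{x_n})^{\bm m_\ell}
$$
with $\kappa_\ell$ algebraic over $\cL_{i-1}$.  Hence $\td_{\cL_{i-1}}\cL_i\le n$, and the first summand of $\delta$ does not increase.  Neither does the second, because a basis of $V_{i-1}$ spans $V_i$.

By row $i$ of $Ac=0$, the Laurent polynomial $\sum_\ell\kappa_\ell z^{\bm m_\ell}$ vanishes at $(e^{x_1},\ldots,e^{x_n})$.  If this polynomial is nonzero, then $\td_{\cL_{i-1}}\cL_i\le n-1$ and the first summand decreases.  If it is zero, the terms of row $i$ with any common value of $\bm m_\ell$ sum to zero.  Since $i\notin I_0$, two columns $\ell,\ell'$ from different blocks must then have $\bm m_\ell=\bm m_{\ell'}$.  For $b=\bar\beta_\ell-\bar\beta_{\ell'}\ne0$, both $b$ and $t_ib$ lie in $V_{i-1}$.  They are independent over $\F_{i-1}$, because $t_i\notin\F_{i-1}$, but dependent over $\F_i$.  So the second summand decreases.
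\end{proof}

\subsection{Pole splitting of rational blocks}

For $p\in\C$ put $\lambda_p=1$, and put $\lambda_\infty=\tau$.  Denote the values of $h_j/\lambda_p$ and $t_i/\lambda_p$ at $p\in\C\cup\{\infty\}$ by $h_j[p]$ and $t_i[p]$.  Thus $t_i[p]=u_ih_j[p]$ for $i\in I^j$.  Each $h_j[p]$ vanishes at exactly one point $p_j\in\Q\cup\{\infty\}$.  These points are distinct, and we call them the \emph{grid poles}.

A point $p$ \emph{separates} a rational set $B$ if $\lambda_p(\beta_\ell-\beta_{\ell'})$ has a pole at $p$ for some $\ell,\ell'\in B$.  If $|B|\ge2$, such a point exists: a nonzero rational function without finite poles is a polynomial, and its product with $\tau$ has a pole at infinity.

Suppose that $p$ separates $B$, and fix $\ell_0\in B$.  Let $z$ be a local coordinate at $p$, and let $\mu\ge1$ be the largest pole order of the functions $\lambda_p(\beta_\ell-\beta_{\ell_0})$, $\ell\in B$.  Their coefficients of $z^{-\mu}$ take $g\ge2$ distinct values $b_1,\ldots,b_g$, one of which is zero.  The level sets $B_1,\ldots,B_g$ form the \emph{splitting} of $B$ at $p$.  For disjoint sets $J_a\subset I$, put
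\begin{equation}\label{eq:degree}
D(J_1,\ldots,J_g)=\sum_{a=1}^gb_a\sum_{i\in J_a}t_i[p].
\end{equation}

\begin{lemma}\label{lem:laplace}
Let $B'_a\subset B_a$ satisfy $|B'_a|=|J_a|$ and $\det A(J_a,B'_a)\ne0$ for all $a$, with empty determinants equal to one.  Suppose that no other ordered partition of $\bigcup_aJ_a$ with the same sizes has the same value of $D$.  Then $\det A(\bigcup_aJ_a,\bigcup_aB'_a)\ne0$.
\end{lemma}

\begin{proof}
Multiply row $i$ by $e^{-\beta_{\ell_0}t_i}$ and expand along the column groups $B'_a$.  The term belonging to a partition $(J'_a)$ is a $\C$-linear combination of exponentials $e^\xi$, where $\xi\in E_0$ has coefficient $D(J'_1,\ldots,J'_g)$ at $z^{-\mu}$.  By Lemma~\ref{lem:ax}(i), the nonzero term belonging to $(J_a)$ cannot be cancelled by the others.
\end{proof}

At a grid pole $p_j$, the quantity $D$ does not distinguish between the rows of $I^j$, so we give all of them to a single part of the splitting.  The next proof arranges that every other part has at most half of the columns.  This is the source of the logarithm in \eqref{eq:admissible}.

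\begin{lemma}\label{lem:grid-poles}
Let $B$ be a rational set separated only by grid poles.  Let $l\ge0$ and $m\ge1$ be integers with $n=|B|<2^{l+1}$.  If $Y\subset I$ satisfies
$$
\max_j|Y\cap I^j|\le m,\qquad |Y|\ge n+l(m-1),
$$
then $\rank A(Y,B)=n$.
\end{lemma}

\begin{proof}
We use induction on $n$.  The case $n=1$ holds because all entries of $A$ are nonzero.  Let $n\ge2$, so that $l\ge1$.  Split $B$ at a separating grid pole $p=p_j$, and put $n_a=|B_a|$ and $y=|Y\cap I^j|$.

\emph{Step 1: ordering the rows.}  Divide $Y\setminus I^j$ into $m$ possibly empty groups, each containing at most one row from each grid.  List the groups in succession, separated by $m-1$ bars, and mark $\max(y-1,0)$ of the bars.  Give weight $1$ to a row, weight $-l$ to an unmarked bar, and weight $-(l-1)$ to a marked bar.

The resulting word has total weight at least $n$ if $y=0$, and at least $n-1$ if $y\ge1$.  Its partial sums increase by at most one at each letter.  An initial segment can therefore be cut into $n$, respectively $n-1$, consecutive pieces of weight one.  If $y\ge1$, insert an empty piece in position $\lceil n/2\rceil$.  In both cases there are now $n$ pieces, and we call the one in position $\lceil n/2\rceil$ central.

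\emph{Step 2: ordering the columns.}  The numbers $t_i[p]$, $i\in Y\setminus I^j$, are nonzero rational multiples of the $u_i$, and hence are algebraically independent.  Embed the field $\F$ that they generate in $\R$, in such a way that they increase along the word, are negative before the central piece, and are positive from it onward.  Since $\F$ is infinite, there is an $\F$-linear map $\psi:\C\to\F$ that is injective on $\{b_1,\ldots,b_g\}$.  Renumber the parts so that $\psi(b_1)<\cdots<\psi(b_g)$.

\emph{Step 3: assigning rows to parts.}  Give the first $n_1$ pieces to $B_1$, the next $n_2$ to $B_2$, and so on.  Let $Y_a$ be the set of rows received by $B_a$.  Suppose that its pieces contain $e_a$ bars, of which $e'_a$ are marked.  Then $Y_a$ has at most $e_a+1$ rows on each grid.

If $B_a$ does not receive the central piece, then $n_a\le n/2<2^l$ and
$$
|Y_a|=n_a+le_a-e'_a\ge n_a+(l-1)e_a.
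$$
If $B_a$ receives the central piece and $y=0$, then $|Y_a|=n_a+le_a$.  If it receives the central piece and $y\ge1$, add to $Y_a$ exactly $e'_a+1\le\min(y,e_a+1)$ rows of $Y\cap I^j$, after which again $|Y_a|=n_a+le_a$.  In every case the induction hypothesis, with $e_a+1$ in place of $m$, gives $J_a\subset Y_a$ such that $\det A(J_a,B_a)\ne0$.

\emph{Step 4: excluding cancellation.}  Rows of $I^j$ have $t_i[p]=0$.  Hence, for $a<a'$, every value $t_i[p]$ on $J_a$ is strictly smaller than every value on $J_{a'}$.  Any other partition with the same sizes has two rows in different parts whose values are in the strictly opposite order.  Exchanging these rows increases $\psi(D)$.  Thus $(J_a)$ is the unique maximizer of $\psi(D)$, and Lemma~\ref{lem:laplace} applies.
\end{proof}

At the remaining poles we use the matroid union theorem of Nash-Williams \cite[Section~11.3]{Oxley}.  For matroids on a finite set $Y$ with rank functions $\rho_1,\ldots,\rho_g$, the largest size of a disjoint union of independent sets, one from each matroid, equals
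\begin{equation}\label{eq:union}
\min_{Y'\subset Y}\Bigl(|Y\setminus Y'|+\sum_a\rho_a(Y')\Bigr).
\end{equation}

\begin{proposition}[Nullity of a rational set]\label{prop:nullity}
If a rational set $B$ vanishes on $Y\subset I$, then
\begin{equation}\label{eq:nullity}
d(Y,B)+1\le\bigl(2k-|Y|\bigr)\frac{|B|}{k}.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $n=|B|\le k$.  Suppose first that only grid poles separate $B$; this includes the case $n=1$.  If $Y=\emptyset$, the claim is $n+1\le2n$.  If $1\le|Y|\le k$, it follows from $d(Y,B)\le n-1$.  Let $|Y|>k$.  By \eqref{eq:admissible} and Lemma~\ref{lem:grid-poles} with $l=L$, any set of at most $|Y|-k+1$ columns of $A(Y,B)$ is independent.  The full set of columns is dependent, because $B$ vanishes on $Y$.  So the rank is at least $|Y|-k+1$, and
$$
d(Y,B)+1\le n-(|Y|-k)\le n-(|Y|-k)\frac nk,
$$
which is \eqref{eq:nullity}.

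Now suppose that $B$ is separated by a point $p$ that is not a grid pole, and number the splitting so that $b_1=0$.  The field
$$
\F=\Q(p,b_3/b_2,\ldots,b_g/b_2),
$$
with $p$ omitted if $p=\infty$, has transcendence degree at most $g-1$.  Hence there is $Y^*\subset Y$ with $|Y\setminus Y^*|\le g-1$ such that the $u_i$, $i\in Y^*$, are algebraically independent over $\F$.  All $h_j[p]$ are nonzero elements of $\F$.  Distinct ordered partitions of a subset of $Y^*$ therefore have distinct values of $D$.

By Lemma~\ref{lem:laplace}, a disjoint union of subsets of $Y^*$ that are independent sets of rows for $B_1,\ldots,B_g$, respectively, is an independent set of rows for $B$.  Formula \eqref{eq:union} then gives $Y'\subset Y^*$ with
\begin{equation}\label{eq:sandwich}
|Y^*\setminus Y'|+\sum_a\rank A(Y',B_a)
\le\rank A(Y^*,B)
\le|Y^*\setminus Y'|+\rank A(Y',B).
\end{equation}
Comparing dimensions shows that the inclusion $\bigoplus_a\ker A(Y',B_a)\subset\ker A(Y',B)$ is an equality.  Thus every $B_a$ vanishes on $Y'$.  The first inequality in \eqref{eq:sandwich}, the bound $|Y\setminus Y^*|\le g-1$, and the induction hypothesis yield
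\begin{align*}
d(Y,B)+1
&\le\sum_a\bigl(d(Y',B_a)+1\bigr)-|Y\setminus Y'|\\
&\le\bigl(2k-|Y'|\bigr)\frac nk-|Y\setminus Y'|
\le\bigl(2k-|Y|\bigr)\frac nk.\qedhere
\end{align*}
\end{proof}

\begin{corollary}[Absence of formal ambiguities]\label{cor:formal}
For all data as in \eqref{eq:A}, $Ac\ne0$.
\end{corollary}

\begin{proof}
Otherwise Propositions~\ref{prop:count} and~\ref{prop:nullity} give
$$
|I\setminus I_0|\le\bigl(2k-|I_0|\bigr)\frac\nu k-2\le2k-2-|I_0|,
$$
contrary to $|I|=2k-1$.
\end{proof}

\section{Two-scale identifiability and exact recovery}
\label{sec:recovery}

We return to integer indices by the argument underlying the differential Nullstellensatz \cite{Ritt}.  Uniform consequences of Ax's theorem were obtained in a similar spirit by Zilber \cite{Zilber2002}.

Fix an admissible layout and $1\le\nu\le k$.  Let $\mathcal A_\nu$ be the polynomial ring over $\Q$ in the indeterminates $u_i$ and $\tau$, the symbols $\beta_\ell,\gamma_\ell,y_{i\ell},\zeta$, and all formal derivatives of these symbols.  Its derivation satisfies $u_i'=0$ and $\tau'=1$.  With $t_i$ as in \eqref{eq:ti}, let $\mathfrak I_\nu$ be the ideal generated by
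\begin{equation}\label{eq:ideal}
\sum_\ell y_{i\ell},\qquad
y_{i\ell}'-y_{i\ell}(\gamma_\ell+\beta_\ell t_i)',\qquad
\zeta\prod_{i,\ell}y_{i\ell}\prod_{\ell<\ell'}(\beta_\ell-\beta_{\ell'})-1,
\end{equation}
together with all their derivatives.

\begin{lemma}\label{lem:certificate}
The ideal $\mathfrak I_\nu$ contains a nonzero polynomial $\Delta_\nu\in\Z[\bm u]$, which can be computed from the layout.
\end{lemma}

\begin{proof}
Suppose that $\mathfrak I_\nu\cap\Q[\bm u]=0$.  Then $\mathfrak I_\nu$ lies in a prime ideal disjoint from $\Q[\bm u]\setminus\{0\}$.  The quotient by this prime is a countable domain of characteristic zero, so it embeds in $\C$.  We obtain a homomorphism $\varphi:\mathcal A_\nu\to\C$ that annihilates $\mathfrak I_\nu$ and for which the $\varphi(u_i)$ are algebraically independent.

Put $\tau_0=\varphi(\tau)$.  By Leibniz's rule, the Taylor map
$$
P\longmapsto\sum_{n\ge0}\varphi\bigl(P^{(n)}\bigr)\frac{(\tau-\tau_0)^n}{n!}
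$$
is a homomorphism of differential rings $\mathcal A_\nu\to\cO$.  It annihilates $\mathfrak I_\nu$, fixes $\tau$, and sends $u_i$ to $\varphi(u_i)$.  By \eqref{eq:ideal}, the images of the $\beta_\ell$ are distinct, the images of the $y_{i\ell}$ have the form $w_{i\ell}e^{\gamma_\ell+\beta_\ell t_i}$ with $w_{i\ell}\in\C^*$, and $Ac=0$.  This contradicts Corollary~\ref{cor:formal}.

To compute $\Delta_\nu$, take the derivatives of \eqref{eq:ideal} up to order $n$ and eliminate all variables except $\bm u$.  The elimination ideal is nonzero for some $n$, so a search over $n$ terminates.
\end{proof}

\begin{theorem}[Gap-free exact recovery]\label{thm:main}
Fix $r\ge1$ and an admissible layout, for instance $4r-1$ points distributed evenly over $2\lfloor\log_2r\rfloor+2$ grids.  There is a computable nonzero polynomial $\Delta\in\Z[\bm u]$ with the following property.  For every $\bm u\in\N^I$ with $\Delta(\bm u)\ne0$, there is a countable set $\mathcal E(\bm u)$ such that $X(\bm u)$ is $r$-determining whenever
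$$
\frac{\log q_2}{\log q_1}\notin\mathcal E(\bm u).
$$
The $4r-1$ samples then determine the minimal model order, the exponents and the amplitudes of every function \eqref{eq:model}, up to permutation of its components.
\end{theorem}

\begin{proof}
Put $\Delta=\Delta_1\cdots\Delta_k$, and fix $\bm u$ with $\Delta(\bm u)\ne0$.  Let $Z_\nu$ be the set of $(\tau,\beta,\gamma)\in\C^{1+2\nu}$ such that the $\beta_\ell$ are distinct and the sum \eqref{eq:F} vanishes at all points \eqref{eq:ti}.  This is an analytic subset of an open set, and hence a countable union of connected complex submanifolds.

Suppose that the coordinate $\tau$ is nonconstant on one of these manifolds.  Near a point where its differential is nonzero, it has a holomorphic section $\tau\mapsto(\tau,\beta(\tau),\gamma(\tau))$ over a disk.  Put $y_{i\ell}=e^{\gamma_\ell+\beta_\ell t_i}$, and define $\zeta$ so that the last expression in \eqref{eq:ideal} vanishes.  Substituting these functions and the integers $u_i$ annihilates $\mathfrak I_\nu$.  Hence $\Delta_\nu(\bm u)=0$, a contradiction.

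Thus $\tau$ takes only countably many values on $Z_1,\ldots,Z_k$.  Let $\mathcal E(\bm u)$ be the set of these values.  For any other ratio, no sum \eqref{eq:F} vanishes on the sampling set.
\end{proof}

Indices drawn independently and uniformly from $\{1,\ldots,U\}$ satisfy $\Delta(\bm u)\ne0$ with probability at least $1-(\deg\Delta)/U$.  With $I=\{1,\ldots,4r-1\}$, the choice $u_i=U^{U^i}$ also works for all large integers $U$, because a single monomial of $\Delta$ then dominates the others.

\section{Sharpness of the sample count}
\label{sec:sharp}

Up to multiplication by $e^{\gamma+\beta t}$, a sum with $k$ terms has $2k-2$ parameters.  This count alone does not produce a nonzero sum vanishing at $2k-2$ given points, since the equations always have trivial solutions in which terms cancel identically.  We first construct a solution with unrestricted multivariate nodes and then pass to nodes that come from exponents.

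Call a subset of a finite set $X\subset\R_+$ a \emph{long progression} if it has at least three points and is maximal among the subsets of $X$ that lie in a single geometric progression.  Write $X=\{x_0q_1^t:t\in T\}$, and choose a basis $\theta=(\theta_1,\ldots,\theta_d)$ of the additive group generated by $T$.  Then
$$
T=\{\bm m\cdot\theta:\bm m\in S\},\qquad S\subset\Z^d.
$$
The long progressions correspond to the lines that contain at least three points of $S$.  A \emph{lattice sum} and its deformations are
\begin{equation}\label{eq:lattice-sum}
G(\bm m)=\sum_\ell c_\ell z_\ell^{\bm m},
\qquad
G^{\eta}(\bm m)=\sum_\ell c_\ell z_\ell^{\bm m}e^{\gamma_\ell+\beta_\ell\,\bm m\cdot\theta},
\end{equation}
where $c_\ell\in\C^*$, the nodes $z_\ell\in(\C^*)^d$ are distinct, and $\eta=(\gamma_\ell,\beta_\ell)_\ell$.  We say that $G$ \emph{vanishes regularly} on $S'\subset S$ if $G|_{S'}=0$ and the map $\eta\mapsto G^\eta|_{S'}$ is a submersion at $\eta=0$.

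\begin{lemma}\label{lem:gluing}
Suppose that $S$ is not collinear and has $2n$ points.  Suppose also that the long progressions are pairwise disjoint and have at most $n$ points each.  Then some lattice sum with $n+1$ terms vanishes regularly on $S$.
\end{lemma}

\begin{proof}
Give each long progression its own color, and give each remaining point its own color.  For the geometric part of the argument, map $S$ to the plane by a generic linear projection, which is injective on $S$ and creates no new collinear triples.  A line through two points of different colors then contains no other point of $S$.  Call a subset \emph{balanced} if its size is even and no color occupies more than half of it.

\emph{Step 1: splitting.}  Every nonempty balanced set $S'$ contains two points of different colors whose line has a balanced subset of $S'$, possibly empty, on each side.  This is clear for $|S'|=2$.  If every color occupies less than half of $S'$, then $S'$ is not collinear, and we take an edge of its convex hull whose endpoints have different colors.

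Otherwise let one color, red, occupy exactly half of $S'$, and call the other points blue.  We use the standard rotation argument for balanced lines; compare \cite{PachPinchasi}.  The convex hull has a blue vertex, since the red line contains no blue point.  Rotate a line about this vertex across the remaining points, and count the blue points passed minus the red points passed.  The count runs from $0$ to $-1$, and it decreases only when the line passes a single red point.  The line at which it first becomes negative has equally many red and blue points on each side.

\emph{Step 2: gluing.}  We prove by induction that for each balanced $S'$ there is a lattice sum with $|S'|/2+1$ terms that vanishes regularly on $S'$ and has no zero on $S\setminus S'$.  For $S'=\emptyset$, take $G=1$.  Otherwise Step~1 gives $S'=S_-\cup\{\bm a,\bm b\}\cup S_+$ with $S_\pm$ balanced.  It also gives a nonconstant real affine function $\phi$ on $\R^d$ that is negative on $S_-$, is positive on $S_+$, and vanishes on $S$ only at $\bm a$ and $\bm b$.

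Let $G_\pm$ be the sums provided for $S_\pm$.  Both are nonzero at $\bm a$ and $\bm b$, and $\bm a\cdot\theta\ne\bm b\cdot\theta$.  After multiplying $G_+$ by a factor $e^{\gamma+\beta\,\bm m\cdot\theta}$, we may assume that $G_-+G_+$ vanishes at both points.  Consider the equations
$$
G_-^{\eta_-}+e^{R\phi}G_+^{\eta_+}=0\qquad\text{on }S',
$$
and divide those on $S_+$ by $e^{R\phi}$.  As $R\to+\infty$ they converge, locally uniformly in $\eta_\pm$, to
$$
G_-^{\eta_-}\big|_{S_-}=0,\qquad
G_+^{\eta_+}\big|_{S_+}=0,\qquad
\bigl(G_-^{\eta_-}+G_+^{\eta_+}\bigr)\big|_{\{\bm a,\bm b\}}=0.
$$

The limit system holds at $\eta_\pm=0$, and its Jacobian there is surjective.  Indeed, the first two groups of equations are submersive by regularity.  Multiplying $G_+$ by $e^{\gamma+\beta\,\bm m\cdot\theta}$ preserves them and varies the last two values independently.  By the implicit function theorem, for large $R$ the original system has solutions $\eta_\pm(R)\to0$ with surjective Jacobian.

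At a point of $S\setminus S'$ we have $\phi\ne0$ and $G_\pm\ne0$, so one summand dominates and the glued sum is nonzero.  Its nodes are distinct for large $R$, because those of $G_+$ are multiplied coordinatewise by $e^{R\nabla\phi}$.  The numbers of terms add up to $|S'|/2+1$.  This completes the induction, and $S$ itself is balanced.
\end{proof}

We use Gallinaro's theorem in the following form \cite[Proposition~3.8 and Theorem~8.8]{Gallinaro}.  Let $\Lambda\subset\C^n$ be a linear subspace contained in no rational hyperplane, and let $W\subset(\C^*)^n$ be an irreducible algebraic variety.  Suppose that the map $\Lambda\times W\to(\C^*)^n$, $(\lambda,w)\mapsto w\exp(-\lambda)$, is open near some point.  Then $\exp(\Lambda)\cap W\ne\emptyset$.

\begin{theorem}[Lower bound on the number of samples]\label{thm:lower}
If $X\subset\R_+$ is a finite $r$-determining set whose long progressions are pairwise disjoint, then $|X|\ge4r-1$.
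\end{theorem}

\begin{proof}
Suppose that $|T|\le2k-2$.  Adjoining points outside the $\Q$-span of the previous ones creates no long progression, so we may assume $|T|=2k-2$.  We construct a sum \eqref{eq:F} that vanishes on $T$.

Assume first that a progression $t_0+h\Z$ contains at least $k$ points of $T$, as is always the case for $k=2$.  Take the product of the factors $e^{2\pi\ii t/h}-e^{2\pi\ii t'/h}$, where $t'$ runs over $t_0$ and the at most $k-2$ points of $T$ outside the progression.  It is not identically zero, has at most $k$ terms, and vanishes on $T$.

Otherwise Lemma~\ref{lem:gluing} gives a lattice sum with $k$ terms that vanishes regularly on $S$.  For each pair $\ell<\ell'$ choose a coordinate in which its nodes $z_\ell$ and $z_{\ell'}$ differ, and let $P(z)$ be the product of these coordinate differences.  In the torus with coordinates $(c,z,y)$, $y\in\C^*$, consider the equations
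$$
G(\bm m)=0\quad(\bm m\in S),\qquad y=P(z).
$$
In logarithmic coordinates, let
$$
\Lambda=\{(\gamma_1,\ldots,\gamma_k,\beta_1\theta,\ldots,\beta_k\theta,\omega):\gamma_\ell,\beta_\ell,\omega\in\C\}.
$$
This subspace lies in no rational hyperplane, because the coordinates of $\theta$ are linearly independent over $\Q$.

By regularity, the differentials of the equations at the constructed solution remain independent on restriction to $\Lambda$.  The irreducible component $W$ through that solution is therefore smooth there and transverse to $\Lambda$.  Hence $(\lambda,w)\mapsto w\exp(-\lambda)$ is locally a submersion, and $\exp(\Lambda)$ meets $W$.  A point of the intersection gives a sum $\sum_\ell e^{\gamma_\ell+\beta_\ell t}$ vanishing on $T$.  Its exponents are distinct because $P(z)=y\ne0$.
\end{proof}

\begin{corollary}[Exact threshold]\label{cor:threshold}
For every layout with $|I|\le4r-2$, there is a nonzero polynomial $\Delta_0\in\Z[\bm u]$ such that, if $\Delta_0(\bm u)\ne0$, the set $X(\bm u)$ is not $r$-determining for any pair of scales.
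\end{corollary}

\begin{proof}
For rational $\tau$ all points lie on one grid through $x_0$, and Proposition~\ref{prop:grids} applies.  For irrational $\tau$, three points lie in a progression exactly when the corresponding vectors $u_i\bm v_j$ are collinear.  Collinearity of $u\bm v$, $u'\bm v'$ and $u''\bm v''$ means
$$
uu'\det(\bm v,\bm v')+u'u''\det(\bm v',\bm v'')+u''u\det(\bm v'',\bm v)=0.
$$
This polynomial is nonzero unless the three directions coincide.  Let $\Delta_0$ be the product of these nonzero polynomials over all triples in $I$.  If $\Delta_0(\bm u)\ne0$, each long progression consists of the points of a single $I^j$.  These sets are disjoint because the indices are positive, so Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Conclusion}

Node collisions and repeated weights obstruct recovery on two pure grids, but they cost no additional samples once mixed points of the two scales are allowed.  For generic indices on an admissible layout and all but countably many ratios, $4r-1$ samples determine every spectrum of order at most $r$, whereas $4r-2$ generic samples do not.  The least number of grids through a common base point on which this count can be attained lies between $\lfloor\log_2r\rfloor+2$ and $2\lfloor\log_2r\rfloor+2$.

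These results concern uniqueness.  The indices are in general not consecutive, so the samples do not form a Hankel pencil, and we give neither an efficient reconstruction method nor a noise estimate.  The proof does not identify the exceptional ratios; for an arbitrary prescribed irrational ratio our bound is $6r-2$.  We also leave open whether the lower bound $4r-1$ extends to sampling sets whose long progressions intersect.

\end{document}
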